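# Berrut Decoding under Random Stragglers: Sharp Conditioning and Accuracy Beyond the Longest Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrut Approximated Coded Computing (BACC) decodes by rational interpolation at the Chebyshev points of the workers that respond. Its existing guarantees are upper bounds driven by long runs of stragglers. We ask how ill-conditioned the decoder really is when the stragglers are random, and which pattern is responsible. Suppose that about $n$ of $N+1$ workers respond. When each worker straggles with probability $p$, we show that the Lebesgue constant is asymptotic to $\kappa(p)\ln^2 n$, with an explicit $\kappa(p)$, and that it is not attained in the longest run. The order $\ln^2 n$ persists exactly as long as $N/n=O(\ln^2 n\,\ln\ln n)$. We determine the order for all larger $N$ as well; it saturates at $\sqrt n$, which is also the order for independent arcsine-distributed nodes. Finally, we find the exact leading term of the uniform error, of order $\ln n/n$, and remove the factor $\ln^4N$ from the best known bound on the loss of BACC.

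## I. Introduction

Coded computing lets a master node finish a distributed task without waiting for its slowest workers. Jahani-Nezhad and Maddah-Ali [1] extended it to non-polynomial functions by decoding with Berrut's rational interpolant [2]. The sensitivity of this decoder to perturbed results is measured by its Lebesgue constant, which depends on which workers respond.

In [3], the Lebesgue constant of Berrut's interpolant is shown to grow at most logarithmically on well-spaced nodes, and [4] studies general deterministic nodes. Error bounds involving a local mesh ratio are given in [5], and the asymptotic error on equidistant nodes is found in [6]. For $s$ stragglers, [1] bounds the Lebesgue constant by $O((s+1)^3\ln N)$ and singles out consecutive stragglers as the worst pattern. Analogous guarantees for Chebyshev points of the first kind appear in [7].

The closest work to ours is that of Moradi and Maddah-Ali [8], in which workers straggle independently with a fixed probability. Using the longest run of stragglers, they bound the uniform error of BACC by $O(\ln^2N/N)$ and its mean squared loss by $O(\ln^4N/N^2)$. They also bound the loss of a different, spline-based scheme by $O(\ln^3N/N^3)$; see also [9].

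These results leave three questions unanswered:

1. How large is the Lebesgue constant for a random set of responders? Such sets are not well-spaced, and the bound of [1] exceeds the order $N^3$ when $s$ is proportional to $N$.
2. Is the longest run really where the decoder behaves worst?
3. Does decoding remain stable when the master uses only a few fast workers from a much larger pool?

This paper answers all three and gives the sharp error as a by-product. The main step is to express Berrut's denominator as a weighted occupation time of a two-state Markov chain.

Several ingredients are borrowed. Pairing adjacent terms of the denominator goes back to [2], [5]. The boundary term in our error formula was found for equidistant nodes in [6]. The transfer matrix is that of the Ising chain [10], and scanning for rare windows of logarithmic length follows Erdős and Rényi [11].

Section II collects background and Section III sets up the model. Section IV states the guarantees, and Section V treats special cases. The longer proofs are in the Supplementary Materials.

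### A. Notation

We write $\|\cdot\|$ for the maximum norm on $[-1,1]$, and $g[y,x]$ and $g[y,y,x]$ for divided differences. The abbreviation w.h.p. means with probability tending to one. The symbols $o_P$ and $O_P$ have their usual meaning, and $X\asymp_P Y$ means that $X/Y$ and $Y/X$ are both $O_P(1)$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $N$.

## II. Preliminaries

**Definition 1 (Berrut's Rational Interpolant [2]).** For nodes $1\ge x_0>\dots>x_m\ge-1$ and a function $g$, let
$$r(x)=\sum_{i=0}^m\frac{(-1)^ig(x_i)}{x-x_i}\Big/\sum_{i=0}^m\frac{(-1)^i}{x-x_i},\qquad D(x)=\Big|\sum_{i=0}^m\frac{(-1)^i}{x-x_i}\Big|.$$
The function $r$ has no real poles and interpolates $g$ at the nodes.

**Definition 2 (Lebesgue Constant).** The Lebesgue function and the Lebesgue constant are
$$\lambda(x)=\frac1{D(x)}\sum_{i=0}^m\frac1{|x-x_i|},\qquad \Lambda=\max_{x\in[-1,1]}\lambda(x).$$
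At a node we set $D=\infty$ and $\lambda=1$.

We need one standard result on large deviations.

**Theorem 1 (Gärtner–Ellis lower bound [12, Sec. 2.3]).** Let $Y_N$ be real random variables and let $L=L_N\to\infty$. Suppose that $H(\theta)=-\lim L^{-1}\ln\mathbb E e^{-\theta LY_N}$ exists, is finite and is differentiable for all $\theta\in\mathbb R$. Then for every $\theta$ and every $\delta>0$,
$$\liminf L^{-1}\ln\mathbb P\big(|Y_N-H'(\theta)|<\delta\big)\ge\theta H'(\theta)-H(\theta).$$

### A. An overview of Berrut Approximated Coded Computing

To evaluate $f$ on inputs $\mathbf X_0,\dots,\mathbf X_{K-1}$, the scheme of [1] takes three steps.

1. The master builds a pole-free rational function $u$ with $u(\alpha_k)=\mathbf X_k$ at fixed points $\alpha_k\in(-1,1)$.
2. Worker $j\in\{0,\dots,N\}$ evaluates $g=f\circ u$ at $z_j=\cos(j\pi/N)$.
3. The master takes the points $z_j$ of the responding workers as the nodes in Definition 1 and outputs $r(\alpha_k)\approx f(\mathbf X_k)$.

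Decoding acts entrywise, so we take $g$ real-valued.

## III. The Random Straggler Model

Each worker independently straggles with probability $p$ and responds with probability $q=1-p$, where $p$ may depend on $N$. Put $n=qN$ and $L=\ln n$. Throughout, we assume that
$$n\to\infty,\qquad p\to p_*\in(0,1].\tag{1}$$
The case $p_*=1$ describes a master that uses a vanishing fraction of its pool.

Place worker $j$ at the *site* $qj\in[0,n]$, and call the sites of responding workers *survivors*. Survivors have unit density, and the map $\varphi(t)=\cos(\pi t/n)$ sends them to the nodes. Let $w(t)=|\varphi'(t)|$ on $[1,n-1]$, and $w(t)=|\varphi'(1)|$ on the rest of $[0,n]$. The *normalized denominator* is
$$\Delta(t)=w(t)\,D(\varphi(t)).$$

**Definition 3.** Let $S_p(v)=\frac p{1-p}\sinh\frac{(1-p)v}2$ for $0<p<1$, and let $S_1(v)=v/2$. Define
$$J(p)=\frac12\int_0^\infty\Big(1-\frac{S_p(v)}{\sqrt{1+S_p(v)^2}}\Big)\frac{dv}{\sqrt v},\qquad \kappa(p)=\frac2{J(p)^2}.\tag{2}$$
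We abbreviate $J=J(p_*)$ and $\kappa=\kappa(p_*)$. We also put $a=\ln(1/p_*)/(1-p_*)$, with $a=1$ if $p_*=1$.

## IV. Analytical Guarantees

The first lemma holds for arbitrary nodes. Let $\chi(x,y)\in\{0,1\}$ be the parity of the number of nodes between $x$ and $y$.

**Lemma 1.** Suppose that $x\in[-1,1]$ is not a node.

(a) We have $\displaystyle D(x)=\int_{\mathbb R}\frac{\chi(x,y)}{(y-x)^2}\,dy$.

(b) Let $I$ be an interval containing $x$, and let $W$ be the sum of the reciprocals of the gaps between adjacent nodes in $I$. Then
$$\sum_{x_i\in I}\frac1{|x-x_i|}\le D(x)+2\sqrt{WD(x)}+2\max_{x_i\notin I}\frac1{|x-x_i|}.$$

(c) If $g\in\mathcal C^2[-1,1]$, then $|r(x)-g(x)|=|A(x)|/D(x)$, where
$$A(x)=\frac{g[1,x]+(-1)^mg[-1,x]}2+\int_{-1}^1\Big(\chi(2,y)-\frac12\Big)g[y,y,x]\,dy.$$

*Proof.* On each side of $x$, pair the nearest node with the second nearest, the third with the fourth, and so on. Let $d<d'$ be the distances from $x$ to the members of a pair, with $d'=\infty$ for a missing partner. The nearest nodes on the two sides contribute terms of equal sign to the denominator. Hence $D(x)=\sum_{\text{pairs}}(1/d-1/d')$, which is (a).

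A pair inside $I$ contributes $(1/d-1/d')+2/d'$ to the left side of (b). At most one pair on each side has only its near member in $I$, and it contributes $(1/d-1/d')+1/d'$. For the pairs inside $I$, the Cauchy–Schwarz inequality gives
$$\sum\frac1{d'}\le\Big(\sum\frac1{d'-d}\Big)^{1/2}\Big(\sum\frac{d'-d}{dd'}\Big)^{1/2}\le\sqrt{WD(x)}.$$
This proves (b).

For (c), put $G(y)=g[y,x]$. Definition 1 gives $|r(x)-g(x)|=|\sum_i(-1)^iG(x_i)|/D(x)$. The alternating sum equals $\int_{-1}^1\chi(2,y)G'(y)\,dy$, plus $G(-1)$ when $m$ is even. This is $A(x)$. ∎

The next theorem locates the smallest value of the denominator.

**Theorem 2.** Under (1), the following hold.

(a) $L\min_{[0,n]}\Delta\ge J^2-o_P(1)$.

(b) For fixed $0<\tau_1<\tau_2<1$, we have $L\min_{[\tau_1n,\tau_2n]}\Delta\le J^2+o_P(1)$.

(c) For every $\delta>0$ there is $\eta>0$ such that, w.h.p., $L\Delta\ge J^2+\eta$ on every survivor-free subinterval of $[0,n]$ of length $3\delta L$.

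*Proof.* See Supplementary Materials B. ∎

**Theorem 3.** Assume (1), and put
$$\Psi=\bigg[\frac{\ln(1+nq)}q\Big(1+\frac{\ln n}{\ln(2/q)}\Big)\bigg]^{1/2}.$$

(a) The Lebesgue constant satisfies $\Lambda\asymp_P\ln^2n+\Psi$.

(b) If $N/n=o(\ln^2n\,\ln\ln n)$, and in particular if $p$ is fixed, then
$$\Lambda=(\kappa+o_P(1))\ln^2n.$$
In this case, the length of any run of stragglers in which $\lambda$ attains its maximum, divided by the length of the longest run, tends to zero in probability.

*Proof.* See Supplementary Materials C. ∎

**Remark 1.** Part (a) gives the following regimes.

| Workers per responder | Order of $\Lambda$ |
|---|---|
| $N/n\le\ln^2n\,\ln\ln n$ | $\ln^2n$ |
| $\ln^2n\,\ln\ln n\le N/n\le\sqrt n$ | $\ln n\,\sqrt{(N/n)/\ln(N/n)}$ |
| $\sqrt n\le N/n\le n$ | $\sqrt{(N/n)\ln(2n^2/N)}$ |
| $N/n\ge n$ | $\sqrt n$ |

Thus, for a given number of responses, enlarging the pool eventually makes decoding less stable. The proof shows that the cause is a cluster of responders with nearly equal nodes.

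**Theorem 4.** Assume (1), and fix $g\in\mathcal C^2[-1,1]$.

(a) With $m+1$ denoting the number of responders,
$$\frac n{\ln n}\|r-g\|=\frac{\pi\kappa}4\max_{|x|\le1}\sqrt{1-x^2}\,\Big|g[1,x]+(-1)^mg[-1,x]\Big|+o_P(1).$$

(b) There is an event $\mathcal E$, not depending on $g$ and holding w.h.p., such that
$$\mathbb E\big[|r(x)-g(x)|^2\,\mathbf 1_{\mathcal E}\big]\le C\,\frac{(\|g'\|+\|g''\|)^2}{n^2}\qquad\text{for all }x\in[-1,1].$$
For fixed $x\in(-1,1)$, the error at $x$ is not $o_P(1/n)$ unless $g(-1)=g(x)=g(1)$.

*Proof.* See Supplementary Materials D. ∎

**Remark 2.** By part (b), the loss $\frac1K\sum_k|r(\alpha_k)-f(\mathbf X_k)|^2$ is $O_P(n^{-2})$, and in general this order cannot be improved. So the factor $\ln^4N$ in [8] is unnecessary, while the advantage of the spline scheme of [8], [9] over BACC is real.

## V. Special Cases

The integral (2) can be evaluated in two cases.

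**Case 1: $p_*=1/2$.** Here $J=\int_0^\infty v^{-1/2}(e^{v/2}+1)^{-1}dv=\sqrt{2\pi}\,(1-\sqrt2)\,\zeta(1/2)$. Therefore
$$\kappa(1/2)=\frac1{\pi(\sqrt2-1)^2\,\zeta(1/2)^2}\approx0.870.$$

**Case 2: $p_*=1$.** Integration by parts gives $J=\int_0^\infty4\sqrt v\,(4+v^2)^{-3/2}dv=\sqrt{2/\pi}\,\Gamma(3/4)^2$. Therefore
$$\kappa(1)=\frac\pi{\Gamma(3/4)^4}\approx1.393.$$

**Remark 3.** The following informal comparison is not used in the proofs. The longest survivor-free interval has length about $L/a$. With typical surroundings it would give $\Delta\approx2a/L$, and hence the constant $1/a$ in place of $\kappa$. This would be $0.721$ in Case 1 and $1$ in Case 2. The true extremal pattern is a stretch where survivors tend to come in pairs, which nearly cancel in the denominator.

The results also cover a master that waits for a prescribed number of responses.

**Corollary 1.** Theorems 3 and 4(a) remain true when the responders form a uniformly random subset of size $\nu$, with $q=\nu/(N+1)$. For $n$ independent nodes with density $1/(\pi\sqrt{1-x^2})$, we have $\Lambda\asymp_P\sqrt n$, and Theorem 4(a) holds with $\kappa=\pi/\Gamma(3/4)^4$.

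*Proof.* See Supplementary Materials E. ∎

## VI. Supplementary Materials

The model is symmetric under $t\mapsto n-t$, so we consider only $t\le n/2$, and we take $n$ large. For an integer $0\le k\le n/2$, we call $[k,k+1]$ an *edge cell* if $k<L^3$ and a *bulk cell* otherwise. To define auxiliary variables, we add independent fictitious workers at the remaining points of $q\mathbb Z$. They do not enter the decoder.

### A. Auxiliary Estimates

We begin with the geometry of $\varphi$. For $s,t\in[0,n]$ with $s+t\le3n/2$,
$$|\varphi(s)-\varphi(t)|=2\sin\frac{\pi|s-t|}{2n}\sin\frac{\pi(s+t)}{2n}\asymp\frac{|s-t|(s+t)}{n^2}.\tag{S.1}$$
Also $w(t)\asymp(1+t)/n^2$ for $t\le n/2$, and $|\varphi'(s)|\asymp s/n^2$ for $s\le3n/4$.

Put $\omega_t(s)=w(t)/|\varphi(s)-\varphi(t)|$. This function decreases as $s$ moves away from $t$, and
$$\omega_t(s)\le\frac C{|s-t|}\ \text{ for }|s-t|\ge1,\qquad\int_{s\in[0,n],\,|s-t|\ge1}\omega_t(s)\,ds\le2L+C.\tag{S.2}$$
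The first bound, and the second for $t<1$, follow from (S.1). For $t\ge1$ we have
$$\omega_t(s)=\frac\pi{2n}\Big|\cot\frac{\pi(s-t)}{2n}-\cot\frac{\pi(s+t)}{2n}\Big|.$$
This is at most $1/|s-t|+\pi/(2n)$ for $s>t$ and at most $1/|s-t|+1/t$ for $s<t$, which gives the integral bound.

Since $|\varphi''|\le\pi^2/n^2$, uniformly for $t\ge L^3$ and $|s-t|\le t/L$,
$$|\varphi'(s)|=(1+o(1))\,w(t),\qquad\omega_t(s)=\frac{1+o(1)}{|s-t|}.\tag{S.3}$$
Write $\chi_t(s)=\chi(\varphi(t),\varphi(s))$ and
$$\Delta_R(t)=\int_{|s-t|\le R}\frac{\chi_t(s)}{(s-t)^2}\,ds.$$
Substitute $y=\varphi(s)$ in Lemma 1(a) for $|s-t|\le R$, and bound the two remaining tails by $\omega_t(t\pm R)$. For $t\ge L^3$ and $R\le L^2$, this gives uniformly
$$(1-o(1))\,\Delta_R(t)\le\Delta(t)\le(1+o(1))\big(\Delta_R(t)+2/R\big).\tag{S.4}$$

Next we study the parity. Define
$$\mu_p(v)=\frac12\int_0^v\Big(1-\frac{S_p(y)}{\sqrt{1+S_p(y)^2}}\Big)dy,\qquad\mu=\mu_{p_*}.$$
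Then $\mu_p\to\mu$ pointwise. The function $\mu$ is smooth, strictly increasing and concave, with $\mu(0)=0$ and $\mu'(0)=1/2$. By (2), $J=\int_0^\infty\mu'(v)v^{-1/2}dv$. Fubini's theorem and the substitution $v=\theta/u^2$ therefore give, for $\theta>0$,
$$\int_0^\infty\mu(\theta/u^2)\,du=J\sqrt\theta,\qquad\int_0^\infty\mu'(\theta/u^2)\frac{du}{u^2}=\frac J{2\sqrt\theta}.\tag{S.5}$$

A *parity process* from $t$ with initial state $b\in\{0,1\}$ is
$$\sigma(u)=\big(b+\#\{\text{survivors in }(t,t+u]\}\big)\bmod2,$$
or its leftward analogue.

**Lemma 2.** The following estimates hold uniformly in $t$, $b$ and $\ell\ge0$. For fixed $v\in\mathbb R$,
$$\mathbb E\exp\Big(-v\int_0^\ell\sigma\Big)=\exp\big(-\ell\mu_p(v)+O(1)\big).\tag{S.6}$$
For fixed $\varepsilon>0$,
$$\mathbb P\Big(\Big|\int_0^\ell\sigma-\frac\ell2\Big|\ge\varepsilon\ell\Big)\le Ce^{-c\ell}.\tag{S.7}$$
For a fixed continuous function $V:[0,M]\to\mathbb R$,
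$$\mathbb E\exp\Big(-\int_0^{ML}V(u/L)\,\sigma(u)\,du\Big)=\exp\Big(-L\int_0^M\mu(V(u))\,du+o(L)\Big).\tag{S.8}$$

*Proof.* The process passes $j=\ell/q+O(1)$ sites and flips at each with probability $q$. The integral $\int_0^\ell\sigma$ differs by at most $2q$ from $q$ times the sum of the values of $\sigma$ at these sites. Up to a bounded factor, the expectation in (S.6) is thus $[\mathbf T^j\mathbf 1]_b$, where
$$\mathbf T=\begin{pmatrix}p&qe^{-qv}\\ q&pe^{-qv}\end{pmatrix}.$$
The Perron eigenvalue of $\mathbf T$ is
$$\rho=e^{-qv/2}\Big(p\cosh\frac{qv}2+q\sqrt{1+S_p(v)^2}\Big).$$
Differentiating $\ln\rho$ in $v$ shows that $\rho=e^{-q\mu_p(v)}$.

The right eigenvector is $(1,h)$ with $h=e^{qv}(\rho-p)/q$. If $p_*<1$, then $\mathbf T$ tends to a positive matrix, so $h$ has a finite positive limit. If $p_*=1$, then $h\to1-\mu_1(v)=\sqrt{1+v^2/4}-v/2>0$. In both cases $\mathbf 1$ lies between two constant positive multiples of the eigenvector. This proves (S.6).

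Choose $v>0$ so small that $\mu(v)>(1/2-\varepsilon)v$. Markov's inequality applied to $\sigma$ and to $1-\sigma$ then gives (S.7).

For step functions $V$, (S.8) follows from (S.6) and the Markov property. The expectation is monotone in $V$, so approximation from above and below gives the general case. ∎

Letting $v\to\infty$ in the formulas for $\rho$ and $\mu_1$ shows that $\mu(v)\uparrow a$. An interval of length $\delta L$ is survivor-free with probability
$$p^{\delta L/q+O(1)}=n^{-a\delta+o(1)}.\tag{S.9}$$

Finally, we need a cruder bound that is valid up to the endpoints. Let $R_k$ be the least integer $\ell\ge1$ such that the rightward parity process from $k+2$ spends at least a quarter of $[0,\ell]$ in each state. By (S.7),
$$\mathbb P(R_k>\ell)\le Ce^{-c\ell}.$$
Hence the event $\mathcal E$ that $R_k\le L^2$ for all cells, in both halves of $[0,n]$, holds w.h.p.

**Lemma 3.** On $\mathcal E$, every $t\in[k,k+1]$ satisfies
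$$1/\Delta(t)\le CR_k\big(1+R_k/(k+1)\big).$$
In particular, $1/\Delta\le CR_k$ on bulk cells, and w.h.p. $1/\Delta\le CL^{2/3}$ on all edge cells.

*Proof.* We have $\chi_t=1$ on at least a quarter of $(k+2,k+2+R_k]$. For $s$ in this interval, (S.1) gives
$$\frac{w(t)|\varphi'(s)|}{(\varphi(s)-\varphi(t))^2}\asymp\frac{(1+t)s}{(s-t)^2(s+t)^2}\ge\frac{c(k+1)}{R_k^2(k+2+R_k)}.$$
Lemma 1(a) now yields the bound. By a union bound, w.h.p. $R_k\le L^{1/3}$ for all $k<L^3$. ∎

### B. Proof of Theorem 2

By Lemma 3, parts (a) and (c) need to be proved only on bulk cells.

**Part (a).** Fix $\theta,\gamma,M>0$ and let $V(u)=\theta/(u+\gamma)^2$. Let $Z_+^b$ be $\int_0^{ML}V(u/L)\sigma(u)\,du$ for the rightward process from $k+1$ with initial state $b$. Define $Z_-^b$ in the same way for the leftward process from $k$. The two sides are independent.

Take any $t\in[k,k+1]$. On each side of the cell, $\chi_t$ coincides with the corresponding process for one of the two initial states. A point at distance $u$ from the cell is within $u+1$ of $t$, and $V(u/L)\le\theta L^2/(u+1)^2$ once $\gamma L\ge1$. Hence
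$$\theta L^2\Delta_{ML+1}(t)\ge\min_bZ_+^b+\min_bZ_-^b.$$
By (S.4), (S.8) and Markov's inequality, for fixed $y>0$,
$$\mathbb P\Big(L\min_{[k,k+1]}\Delta\le y\Big)\le n^{\theta y-2\int_0^M\mu(V)+o(1)}.\tag{S.10}$$
As $\gamma\downarrow0$ and $M\uparrow\infty$, the integral tends to $J\sqrt\theta$ by (S.5). With $\theta=(J/y)^2$, the exponent tends to $-J^2/y$, which is less than $-1$ whenever $y<J^2$. A union bound over the cells proves (a).

**Part (c).** If $t$ lies in a survivor-free interval of length $3\delta L$, then $(k+1,k+1+\delta L]$ or $[k-\delta L,k)$ is survivor-free. Take $M>\delta$. By (S.8) and (S.9), on that side
$$\mathbb E\big[e^{-Z_\pm^b}\,\mathbf 1_{\text{survivor-free}}\big]\le n^{-a\delta-\int_\delta^M\mu(V)+o(1)}.$$
Choose $\theta=J^{-2}$. The additional requirement then lowers the exponent in (S.10) by at least
$$\xi=\int_0^\delta\big(a-\mu(\theta/u^2)\big)\,du>0.$$
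For $y=J^2(1+\xi/2)$, the limiting exponent is at most $(1+\xi/2)-2-\xi<-1$. A union bound proves (c) with $\eta=J^2\xi/2$.

**Part (b).** By shrinking and reflecting the interval, we may assume $\tau_2\le1/2$. Fix $\theta,\delta>0$ with $J\sqrt\theta+2a\delta<1$, and fix $M>\delta$.

For $t\in[\tau_1n,\tau_2n]$ and $u\ge\delta L$, let $\sigma_+(u)$ be the parity of the number of survivors in $(t+\delta L,t+u]$. Define $\sigma_-$ symmetrically, and put
$$Y_\pm=L\int_{\delta L}^{ML}\frac{\sigma_\pm(u)}{u^2}\,du.$$
By (S.8), Theorem 1 applies to $Y_\pm$, along any sequence of points $t$, with $H(\theta')=\int_\delta^M\mu(\theta'/u^2)\,du$. Both $\mu'(v)$ and $\mu(v)-v\mu'(v)$ are nonnegative for $v>0$. So (S.5) gives
$$H'(\theta)\le\frac J{2\sqrt\theta},\qquad H(\theta)-\theta H'(\theta)\le\frac{J\sqrt\theta}2.$$

Consider the event that $[t-\delta L,t+\delta L]$ is survivor-free and that $Y_\pm\le J/(2\sqrt\theta)+\delta$ for both signs. These three requirements are independent. By Theorem 1 and (S.9), the event has probability at least $n^{-J\sqrt\theta-2a\delta-o(1)}$, uniformly in $t$. On this event, (S.4) gives
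$$L\Delta(t)\le J/\sqrt\theta+2\delta+2/M+o(1).$$
The interval $[\tau_1n,\tau_2n]$ contains at least $cn/L$ disjoint windows $[t-ML,t+ML]$, and their events are independent. Since $J\sqrt\theta+2a\delta<1$, one of them occurs w.h.p. Taking $\theta$ close to $J^{-2}$, then $\delta$ small and $M$ large, proves (b). ∎

### C. Proof of Theorem 3

**Step 1: Distant nodes.** Let $F(t)$ be the sum of $\omega_t(s)$ over survivors $s\in[0,n]$ with $|s-t|\ge1$. We claim that w.h.p.
$$\sup_{t\le n/2}F(t)\le(2+o(1))L,\qquad\inf_{n/4\le t\le n/2}F(t)\ge(2-o(1))L.\tag{S.11}$$
By Chernoff bounds and a union bound over $O(n)$ intervals, the following hold w.h.p. for all subintervals of $[0,n]$:

- an interval of length $\sqrt L$ contains at most $CL/\ln L$ survivors;
- an interval of length $L$ contains at most $CL$ survivors;
- an interval of length $L^2$ contains $(1+o(1))L^2$ survivors.

The first of these uses the binomial bound $\mathbb P(X\ge y)\le(e\,\mathbb EX/y)^y$.

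By (S.2), survivors with $1\le|s-t|\le\sqrt L$ contribute $O(L/\ln L)$ to $F(t)$. Those with $\sqrt L\le|s-t|\le2L^2$ contribute $O(\sqrt L+\ln L)$. Split the rest into blocks of length $L^2$. By monotonicity, each block contributes at most $1+o(1)$ times the integral of $\omega_t$ over the adjacent block nearer to $t$. Now (S.2) gives the upper bound.

For the lower bound, apply (S.3) to the blocks within $L^2\le|s-t|\le t/L$. They contribute $(2-o(1))\ln(t/L^3)=(2-o(1))L$.

Since $\lambda(\varphi(t))\ge F(t)/\Delta(t)$, Theorem 2(b) gives, in every regime,
$$\Lambda\ge(\kappa-o_P(1))L^2.\tag{S.12}$$

**Step 2: Close nodes.** Let $I_k=[k-1,k+2]\cap[0,n]$, and let $W_k$ be the sum of the reciprocals of the gaps between adjacent survivors in $I_k$. We claim that
$$\mathbb P(W_k>y)\le\frac Cy\quad(y>0),\qquad\max_kW_k\le\frac{C_0L}{q\ln(2/q)}\quad\text{w.h.p.}\tag{S.13}$$

Let $U$ be the number of survivors in $I_k$. If $W_k>y$, then two of them are closer than $U/y$. Given that two specified sites survive, $U$ is stochastically at most $2$ plus an unconditioned copy of $U$. There are at most $4/q$ sites in $I_k$, so
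$$\mathbb P(W_k>y)\le\frac4q\sum_{j\ge1}q^2\,\mathbb P\Big(qj<\frac{U+2}y\Big)\le\frac{4\,\mathbb E(U+2)}y\le\frac{24}y.$$

For the second claim, Step 1 shows that w.h.p. every $I_k$ contains at most $L$ survivors. The gaps following the first survivor at or beyond the left end of $I_k$ are $qG_1,qG_2,\dots$, with independent geometric variables $G_i$. These satisfy $\mathbb E[1/G_i]=(q/p)\ln(1/q)$. For $\beta=\frac12\ln(2/q)$, convexity gives
$$\mathbb Ee^{\beta/G_i}\le1+e^\beta\,\mathbb E[1/G_i]\le C.$$
Thus $\mathbb P\big(\sum_{i\le L}1/G_i>C'L/\beta\big)\le n^{-2}$ for a large constant $C'$. A union bound completes the proof of (S.13).

**Step 3: The upper bound.** Put $\widetilde W_k=W_k$ for $k\ge2$ and $\widetilde W_k=W_k^2$ for $k\le1$. Let $t\in[k,k+1]$, and let $s<s'$ lie in $I_k$. By (S.1), $w(t)/|\varphi(s)-\varphi(s')|$ is at most $C/(s'-s)$ if $k\ge2$, and at most $C/(s'-s)^2$ if $k\le1$. Lemma 1(b) with $I=\varphi(I_k)$ therefore gives
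$$\lambda(\varphi(t))\le1+C\sqrt{\frac{\widetilde W_k}{\Delta(t)}}+\frac{C+F(t)}{\Delta(t)}.$$
We show that $\widetilde W_k/\Delta(t)=O_P(\Psi^2)$ uniformly over all cells.

*Case 1: $q\ge n^{-1/2}$.* Here $\Psi^2\asymp L^2/(q\ln(2/q))$. The claim follows from (S.13) and Theorem 2(a), since $\widetilde W_0$ and $\widetilde W_1$ are $O_P(1)$.

*Case 2: $q<n^{-1/2}$.* Here $\Psi^2\asymp q^{-1}\ln(1+nq)\ge\sqrt n$. By (S.13), w.h.p. $W_k\le L^4$ on all edge cells, so these cells are negligible.

On bulk cells, w.h.p. $1/\Delta\le CR_k$ and $W_k\le2C_0/q$. The variables $W_k$ and $R_k$ depend on disjoint sets of sites. Hence
$$\mathbb P\Big(W_kR_k>y,\ W_k\le\frac{2C_0}q\Big)\le\frac Cy\,\mathbb E\big[R_k\mathbf 1_{\{R_k>qy/(2C_0)\}}\big]\le\frac Cy\,e^{-cqy}.$$
Take $y=Bq^{-1}\ln(1+nq)$ with $B\ge1/c$. The sum over all cells is at most
$$\frac{Cnq}{B(1+nq)\ln(1+nq)}\le\frac CB,$$
which proves the claim.

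Together with (S.11), we obtain, uniformly in $t$,
$$\lambda(\varphi(t))\le\frac{(2+o_P(1))L}{\Delta(t)}+O_P(\Psi).\tag{S.14}$$
Theorem 2(a) now gives $\Lambda\le(\kappa+o_P(1))L^2+O_P(\Psi)$.

**Step 4: Part (b).** If $1/q=o(L^2\ln L)$, then $\Psi^2\asymp L^2/(q\ln(2/q))=o(L^4)$. So (S.12) and Step 3 give $\Lambda=(\kappa+o_P(1))L^2$.

By (S.14), every maximizer $\varphi(t)$ of $\lambda$ satisfies $L\Delta(t)\le J^2+o_P(1)$. By Theorem 2(c), the maximal survivor-free interval around $t$ has length $o_P(L)$. On the other hand, $[0,n]$ contains at least $cn/L$ disjoint intervals of length $L/(2a)$. By (S.9), one of them is survivor-free w.h.p. This proves (b).

**Step 5: The lower bound of order $\Psi$.** It remains to show that $\Psi/\Lambda=O_P(1)$, and for this we may pass to subsequences. If $q\ge1/L$, then $\Psi=O(L^{3/2})$ and (S.12) suffices. So assume $q<1/L$.

Let $s\in[n/4,n/2]$, $1\le\ell\le L$ and $0<\varepsilon\le\ell/4$. Suppose that $[s-\ell,s+\ell]$ contains exactly $2j$ survivors, all in $[s,s+\varepsilon]$. Put $d=\sqrt{\varepsilon\ell}\in[2\varepsilon,\ell/2]$ and $t=s-d$.

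Within $[s-\ell,s+\ell]$, the parity $\chi_t$ vanishes outside $[s,s+\varepsilon]$. Thus $\Delta_{\ell/2}(t)\le\varepsilon/d^2=1/\ell$, and (S.4) gives $\Delta(t)\le C/\ell$. By (S.3), $\omega_t\ge c/d$ at each of the $2j$ survivors. Therefore
$$\Lambda\ge cj\sqrt{\ell/\varepsilon}.\tag{S.15}$$
We look for this pattern in $cn/\ell$ disjoint windows of length $2\ell+1$ inside $[n/4,n/2]$. In each window, $s$ is the first survivor and is required to lie in the central unit interval.

*Case 1: $nq\to\infty$.* Take
$$\ell=\frac{\ln(nq)}{12},\qquad j=1+\Big\lfloor\frac{\ln(nq)}{4\ln(1/q)}\Big\rfloor,\qquad\varepsilon=2jq=o(\ell).$$
Require the $2j$ survivors to occupy consecutive sites. Since $q^{2j-2}\ge(nq)^{-1/2}$, a window succeeds with probability at least
$$\lfloor1/q\rfloor\,q^{2j}e^{-3\ell}\ge cq\,(nq)^{-3/4}.$$
The windows are independent and $(nq)^{1/4}/\ell\to\infty$, so one succeeds w.h.p. Since $j\ge c\,(1+L/\ln(2/q))$, (S.15) gives $\Lambda\ge c\sqrt{j\ell/q}\ge c\Psi$.

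*Case 2: $nq$ is bounded.* Here $\Psi\asymp\sqrt n$. Take $j=\ell=1$ and $\varepsilon=B/n$, where $B\ge\sup nq$ is a constant. A window succeeds with probability at least
$$\lfloor1/q\rfloor\lfloor\varepsilon/q\rfloor\,q^2p^{3/q+1}\ge cB/n,$$
with $c$ independent of $B$. Hence $\Lambda\ge c\sqrt{n/B}$ with probability at least $1-e^{-cB}$. As $B$ can be arbitrarily large, part (a) follows. ∎

### D. Proof of Theorem 4

**Part (a).** Substitute $y=\cos\pi\tau$ in the integral of Lemma 1(c). The factor multiplying $\chi-\frac12$ is jointly continuous in $(\tau,x)$. It is therefore uniformly approximated by step functions of $\tau$, on partitions that do not depend on $x$. By (S.7), the integral of $\chi-\frac12$ over each fixed $\tau$-interval is $o_P(1)$. Thus, uniformly in $x$,
$$A(x)=\tfrac12\big(g[1,x]+(-1)^mg[-1,x]\big)+o_P(1).$$
For $x=\varphi(t)$ we have $nw(t)=\pi\sqrt{1-x^2}+O(1/n)$. Lemma 1(c) gives, uniformly in $x$,
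$$n|r(x)-g(x)|=\frac{\frac\pi2\sqrt{1-x^2}\,\big|g[1,x]+(-1)^mg[-1,x]\big|+o_P(1)}{\Delta(t)}.\tag{S.16}$$
Theorem 2(a) yields the upper bound, because $\pi/(2J^2)=\pi\kappa/4$.

For the lower bound, choose for each parity of $m$ a fixed interval inside $(-1,1)$ on which the main term of the numerator is within $\varepsilon$ of its maximum. Apply Theorem 2(b) to both intervals, and let $\varepsilon\downarrow0$.

**Part (b).** We have $|A|\le\|g'\|+\|g''\|$ and $w\le\pi/n$. On $\mathcal E$, Lemma 3 gives $1/\Delta\le CR_k^2$ on the cell $[k,k+1]$. Since $\mathbb ER_k^4\le C$, the moment bound follows.

Now fix $x=\varphi(t)\in(-1,1)$. The interval $[t-1,t+1]$ is survivor-free with probability bounded away from zero. On this event $\Delta(t)\le2+o(1)$ by (S.4), and each parity of $m$ has conditional probability tending to $1/2$. By (S.16), an error of $o_P(1/n)$ forces $g[1,x]\pm g[-1,x]=0$ for both signs. This means $g(-1)=g(x)=g(1)$. ∎

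### E. Proof of Corollary 1

Fix a set of $N_1\le\frac45(N+1)$ workers, and a response pattern on it with $j$ responders. The probability of this pattern in the fixed-size model, divided by its probability in the independent model, is
$$\frac{\mathbb P\big(\mathrm{Bin}(N+1-N_1,q)=\nu-j\big)}{\mathbb P\big(\mathrm{Bin}(N+1,q)=\nu\big)}\le C.$$
Indeed, by Stirling's formula, the numerator is $O((Npq)^{-1/2})$ and the denominator has exactly this order.

For any given tolerance, the proofs of Theorems 2, 3 and 4(a) derive their conclusions deterministically outside finitely many exceptional events. Each can be taken to depend only on the sites in $[0,3n/4]$, or only on those in $[n/4,n]$. This is because they concern windows of length $O(L^2)$ or parity balance on fixed subintervals, and both kinds can be grouped by halves of $[0,n]$. (The value of $R_k$ is used only when $R_k\le L^2$.) The probability of each such event grows by at most the factor $C$ in the fixed-size model. This proves the first assertion.

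For fixed $\nu$ and $N\to\infty$, the random subset converges in law to $\nu$ independent arcsine-distributed points. Both $\Lambda$ and $\|r-g\|$ are continuous functions of distinct nodes, because Berrut's denominator, written as a polynomial, has no real zeros [2]. For each $\nu$, choose $N\ge\nu^2$ so large that the law of $(\Lambda,\nu\|r-g\|)$ is within Prokhorov distance $1/\nu$ of its limit. Along this sequence $p_*=1$, $n\sim\nu$ and $\Psi\asymp\sqrt\nu$. The second assertion now follows from the first. ∎
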